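# Counting the Critical Points of the ℓ⁴-Norm over the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the $\ell^4$-norm over the orthogonal group recovers an $n\times n$ dictionary in one piece, and the expected objective is now known to have no spurious local maximizers. This paper asks how many critical points the problem has. On the sphere, the $\ell^4$-norm has only $n$ of them up to symmetry. We prove that on the orthogonal group, with polynomially many Bernoulli–Gaussian samples, the objective has $\exp(\Theta(n^2))$ critical points with high probability. This many occur at every fixed level of recovery error, and this many are fixed points of the matching, stretching, and projection (MSP) algorithm. For the expected iteration we also find a sharp threshold at sparsity level $\theta=1/2$. Below it, any atom that is within a constant angle of the truth converges, whatever the other atoms do. At or above it, $\exp(\Omega(n^2))$ spurious fixed points have all their atoms within any prescribed angle of the truth.

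**Keywords:** dictionary learning, $\ell^4$-norm maximization, orthogonal group, critical points, Smith theory

## 1 Introduction and Overview

### 1.1 Motivation

Suppose we observe $Y=D_oX$, where $D_o\in\mathsf O(n)$ and $X\in\mathbb R^{n\times p}$ has i.i.d. Bernoulli–Gaussian entries. Each entry is standard normal with probability $\theta$ and zero otherwise. Zhai et al. (2020) estimate $D_o^*$ by maximizing $\|AY\|_4^4$ over $A\in\mathsf O(n)$. In the variable $W=AD_o$, the expected objective is an increasing affine function of
$$g(W)=\|W\|_4^4=\sum_{i,j}w_{ij}^4\in[1,n],$$
and they measure the recovery error by $1-g(W)/n$.

Their MSP algorithm iterates $W\leftarrow\mathcal P[(WX)^{\circ3}X^*]$, where $\mathcal P$ takes the orthogonal polar factor. Replacing the argument by its expectation gives
$$\Phi_\theta(W)=\mathcal P\big[\tau W+W^{\circ3}\big],\qquad \tau=\frac{\theta}{1-\theta}.$$
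This is projected gradient ascent on $g$ with step size $1/(4\tau)$. The case $\theta=0$ is their deterministic algorithm with infinite step size.

Zhai et al. wrote down the equations for the critical points of $g$ and showed that the global maximizers are isolated solutions. *How many other solutions are there, and at which of them does MSP stop?*

For a single atom the answer is simple. A unit vector is critical for the $\ell^4$-norm exactly when its nonzero entries have equal magnitude. So there are $n$ critical points up to signed permutations, each a balanced superposition of true atoms. We show that the problem for the whole dictionary admits no comparably short list.

### 1.2 Our Approach and Connection to Prior Works

Suitable symmetry constraints turn $g$ into an $\ell^4$-norm in which a small fraction of the rows carry a large weight. The signs in these rows can be chosen almost freely, which produces exponentially many local minima of the constrained problem. A topological argument then shows that a comparable number of critical points survives when sampling noise destroys the symmetry.

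#### 1.2.1 The Landscape of the ℓ⁴-Norm

Boumal (2024) and, independently, Jin (2026) proved that the signed permutations are the only local maximizers of $g$. We use the rank-two tangent direction from Jin's proof. Jin applies it at a largest entry to rule out maximizers, and we apply it at a small entry of a minimizer. Banica and Nechita (2013) constructed critical points of entrywise norms from block designs and symmetric circulant matrices. We know of no earlier lower bound of order $\exp(cn^2)$.

#### 1.2.2 Counting Critical Points

For Gaussian random functions, exponential counts follow from the Kac–Rice formula (Auffinger et al., 2013). That method does not apply to the deterministic function $g$. Our construction is closer in spirit to the anti-integrable limit of Aubry and Abramovici (1990), where symbol sequences label the equilibria of weakly coupled wells.

#### 1.2.3 Smith Theory and Persistence

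Smith theory bounds the homology of a space from below by that of the fixed set of a 2-group (Allday and Puppe, 1993). Persistent homology is stable under uniform perturbations (Cohen-Steiner et al., 2007). Shelukhin (2022) proved a Smith-type inequality for total bar lengths in Floer theory. We need a version for ranks of maps, and derive it from the classical localization theorem.

#### 1.2.4 Local Convergence of MSP

Zhai et al. (2020, Theorem 16) prove convergence of $\Phi_0$ when $\|W-I\|_F^2<0.579$. Lu and Lian (2022) treat $\theta>0$ in a Frobenius ball of radius $O(1/n)$. Both conditions force the average error per atom to vanish as $n$ grows. Shen et al. (2020) prove global convergence for one atom on the sphere. We allow a constant error in every atom.

### 1.3 Main Results

#### 1.3.1 The Number of Critical Points

**Theorem 1 (informal version of Theorem 7).** *Fix $\theta\in(0,1)$, and let $p$ be at least a suitable polynomial in $n$. With high probability, $\|AY\|_4^4$ has $\exp(\Theta(n^2))$ critical points on $\mathsf O(n)$, and MSP has $\exp(\Theta(n^2))$ fixed points. The count of critical points keeps this order if the recovery error is prescribed, up to $O(1/n)$, to be any constant in $(0,1)$.*

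#### 1.3.2 A Threshold for the MSP Algorithm

**Theorem 2 (informal version of Theorem 11).** *If $\theta<1/2$, any atom that starts within a constant angle of a true atom converges to it under $\Phi_\theta$. The best dimension-free angle that guarantees convergence, when imposed on all atoms, is asymptotic to $\sqrt{4(1-2\theta)/3}$ as $\theta\uparrow1/2$. If $\theta\ge1/2$, no positive angle suffices.*

#### 1.3.3 Observations and Implications

Signed permutations of the rows and columns identify at most $(2^nn!)^2=e^{O(n\log n)}$ points with each other, so the count is not an effect of symmetry. A landscape without spurious maximizers can therefore have as many inequivalent critical points as its degree allows, up to the constant in the exponent.

The threshold $\theta=1/2$ corresponds to step size $1/4$. With steps up to $1/4$, every critical point is a fixed point. With larger steps, the spurious critical points near the ground truth stop being fixed. This is a qualitative benefit of the large steps that Zhai et al. recommend for speed.

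### 1.4 Notations

We write $M^*$ for the transpose, $M^{\circ k}$ for the entrywise power, $\|\cdot\|$ for the Euclidean or operator norm, and $J_n$ for the all-ones matrix. A matrix $M$ is *accretive* if $M+M^*\succ0$. The angular errors of $W\in\mathsf O(n)$ are $\varphi_i(W)=\arccos w_{ii}$, and $\varphi(W)=\max_i\varphi_i(W)$.

A point $W$ is critical for $g$ exactly when $W^{\circ3}W^*$ is symmetric, or equivalently when $W^*W^{\circ3}$ is. We call $W$ a *fixed point* of $W\mapsto\mathcal P[M(W)]$ if the polar factor is unique and equals $W$. This means that $M(W)W^*$ is symmetric positive definite. A smooth function is *Morse* if all its critical points are nondegenerate. Cohomology has coefficients in $\mathbb F_2$.

### 1.5 Organization of this Paper

Section 2 counts the critical points. Section 3 studies those near the ground truth and their effect on MSP. The proofs are in Appendices A and B, and Appendix C states the standard results they use.

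## 2 Key Analysis and Main Result

### 2.1 Wells of a Weighted ℓ⁴-Norm

Let $N=m+h$. For $U\in\mathsf O(N)$ with rows $u_i$, define
$$F(U)=\sum_{i=1}^N\omega_i\|u_i\|_4^4,\qquad \omega_i=\begin{cases}1,&i\le m\quad\text{(heavy rows)},\\ 1/K,&i>m\quad\text{(light rows)}.\end{cases}\tag{1}$$
For $\sigma\in\{\pm1\}^{m\times N}$, let $\mathcal O_\sigma$ be the set of $U\in\mathsf O(N)$ with $\sigma_{ij}u_{ij}\ge0$ for all $i\le m$ and all $j$.

**Lemma 3 (Exponentially Many Wells).** *There are absolute constants $\lambda\in(0,1)$, $C$ and $k_0$ with the following property. Let $k\ge k_0$, $K=k^7$ and $\varepsilon=k^{-8}$. Suppose that $\varepsilon\le m/N\le2\varepsilon$ and that a Hadamard matrix of order $h$ exists. Then for at least $\frac12e^{mN/8}$ patterns $\sigma$ there is $U_\sigma\in\mathcal O_\sigma$ such that:*

1. *all heavy entries of $U_\sigma$ have magnitude greater than $1/(4\sqrt N)$;*
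2. *$U_\sigma$ minimizes $F$ on $\mathcal O_\sigma$, and $F(U_\sigma)\le(1+C/k)/K$;*
3. *$F(U)\ge F(U_\sigma)+\lambda/N^2$ whenever $U\in\mathcal O_\sigma$ has a zero heavy entry.*

*Proof.* See A.1.

### 2.2 From the Weighted Norm to the Original Norm

The weights in (1) can be created by symmetry alone.

**Lemma 4 (Symmetric Realization).** *Let $K=2^t$. For $b\in\mathbb F_2^t$, let $N_b=m_b+h$, and let $F_b$ be the function (1) on $\mathsf O(N_b)$. Let $n=r+\sum_bN_b$ with $r\ge0$. Then $\Gamma=\mathbb F_2^{t+r}$ acts on $\mathsf O(n)$ by isometries preserving $g$, with fixed set isometric to $\prod_b\mathsf O(N_b)\times\{\pm1\}^r$. On this set,*
$$g=r+\sum_bF_b(U_b)\ge r+1 .$$

*Proof.* See A.2.

The wells of Lemma 3 thus give critical points of $g$. These may be degenerate in the directions that break the symmetry, so the implicit function theorem does not carry them over to the sample objective. We use the following lemma instead.

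**Lemma 5 (Persistent Smith Inequality).** *Let an elementary abelian 2-group $\Gamma$ act smoothly on a closed $d$-manifold. Let $(\mathcal X_0,\mathcal A_0)\subset\dots\subset(\mathcal X_{d+1},\mathcal A_{d+1})$ be pairs of sublevel sets of a smooth invariant function at regular values. Suppose $\mathcal A_{d+1}$ contains no point fixed by $\Gamma$. Then*
$$\operatorname{rank}\big[H^*(\mathcal X_{d+1}^\Gamma)\to H^*(\mathcal X_0^\Gamma)\big]\le\sum_{q=0}^d\operatorname{rank}\big[H^q(\mathcal X_{q+1},\mathcal A_{q+1})\to H^q(\mathcal X_q,\mathcal A_q)\big].$$

*Proof.* See A.3.

### 2.3 Main Counting Results

For $g$ itself, the cardinality of the critical set is not informative.

**Example 1 (A Continuum for Every $n\ge6$).** Choose angles with $\sum_je^{2\mathrm it_j}=\sum_je^{4\mathrm it_j}=0$, as in a spherical design on the circle. Then $P_{ij}=\frac2n\cos(t_i-t_j)$ defines an orthogonal projection with constant diagonal. The identity $4\cos^3x=3\cos x+\cos3x$ shows that $P^{\circ3}P$ is a multiple of $P$. Hence $W=I-2P$ commutes with $W^{\circ3}$ and is critical. The three angles $\pi j/3$ together with the $n-3$ angles $x+\pi j/(n-3)$ qualify for every real $x$.

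We therefore count well-separated critical points of $g$, and critical points of its Morse perturbations.

**Theorem 6 (Critical Points of the Expected Objective).** *For every $\zeta\in(0,1)$ there is $c>0$ such that the following hold for all large $n$.*

*(a) The function $g$ has at least $e^{cn^2}$ critical points with $g\le1+\zeta$ and pairwise Frobenius distances at least $c\sqrt n$.*

*(b) Let $f$ be any Morse function on $\mathsf O(n)$ with $\sup|f-g|\le\lambda/(3n^4)$. For every integer $0\le r\le(1-\zeta)n$, it has at least $e^{cn^2}$ critical points with $|g-(r+1)|\le\zeta$.*

*Proof.* See A.4.

The order of the exponent in (a) is optimal, since by volume a $c\sqrt n$-separated subset of $\mathsf O(n)$ has $e^{O(n^2)}$ elements.

**Theorem 7 (Critical Points of the Sample Objective).** *For all $\theta,\zeta\in(0,1)$ there are $c,C>0$ such that, for all large $n$ and all $p\ge Cn^{14}$, the following hold with probability at least $1-1/n$.*

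*(a) The function $A\mapsto\|AY\|_4^4$ is Morse on $\mathsf O(n)$ and has at most $7^{n^2}$ critical points.*

*(b) For every integer $0\le r\le(1-\zeta)n$, at least $e^{cn^2}$ of them satisfy $|g(AD_o)-(r+1)|\le\zeta$.*

*(c) At least $e^{cn^2}$ of them are fixed points of the MSP algorithm.*

*Proof.* See A.5.

## 3 Analysis of the MSP Algorithm

The map $\Phi_\theta$ commutes with signed permutations of the rows and columns, so we take the ground truth to be $I$.

### 3.1 Critical Points near the Ground Truth

**Proposition 8 (Nearby Critical Points).**

*(a) Every critical point of $g$ with $\min_iw_{ii}\ge0.9$ is symmetric, and so is the reflection in a subspace. For $n\ge20$, the minimum of $\varphi(W)$ over critical points $W\neq I$ is exactly $\arccos(1-2/n)$.*

*(b) For every $\varphi>0$ there is $c>0$ such that, for all large $n$, $g$ has at least $e^{cn^2}$ critical points with $\varphi(W)\le\varphi$ and pairwise distances at least $c\sqrt n$.*

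*Proof.* See B.1.

### 3.2 Relation between Critical Points and Fixed Points

**Proposition 9 (When Critical Points Are Fixed).** *If $1/2\le\theta<1$, every critical point of $g$ is a fixed point of $\Phi_\theta$. If $0\le\theta<1/2$, this fails for all large $n$.*

*Proof.* See B.2.

For $\theta=0$, the proof gives a critical point in $\mathsf{SO}(6)$ that MSP moves. So the implication from critical to fixed in Proposition 14 of Zhai et al. (2020) needs a positivity hypothesis on $W^{\circ3}W^*$.

### 3.3 Convergence Analysis

Standard perturbation bounds for the polar factor involve the smallest singular value. The next bound involves only one row and one column.

**Lemma 10 (One Entry of the Polar Factor).** *Let $M\in\mathbb R^{n\times n}$ have $m_{11}>0$. Suppose its first row and first column make angles $\alpha$ and $\beta$ with $e_1$. Then every orthogonal polar factor $U$ of $M$ satisfies $\arccos u_{11}\le\alpha+\beta$.*

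*Proof.* See B.3.

Let $W_{t+1}=\Phi_\theta(W_t)$, with any choice of polar factor. Let $\rho(\theta)$ be the supremum of the angles $\varphi$ such that, in every dimension, $\varphi(W_0)\le\varphi$ implies $W_t\to I$. Define
$$\kappa(c)=\frac{(1+c)(\tau+1-c^2)}{c\,(\tau+c^2)},\qquad 0<c\le1.$$
This function is decreasing, and $\kappa(1)=2\theta$.

**Theorem 11 (The Threshold $\theta=1/2$).**

*(a) Let $0\le\theta<1/2$. Suppose that for some $i$ the entry $c=(W_0)_{ii}$ is positive and $\kappa(c)<1$. Then, with no assumption on the other entries,*
$$\tan\frac{\varphi_i(W_t)}2\le\kappa(c)^t\,\tan\frac{\varphi_i(W_0)}2 .$$
*In particular $\rho(\theta)>0$. For $\theta=0$ it suffices that $c\ge0.83$, and the convergence is cubic: $\tan\frac12\varphi_i(W_{t+1})\le\tan^3\varphi_i(W_t)$.*

*(b) As $\theta\uparrow1/2$, we have $\rho(\theta)^2=(\frac43+o(1))(1-2\theta)$.*

*(c) Let $1/2\le\theta<1$. All the points of Proposition 8(b) are fixed, so $\rho(\theta)=0$. Moreover $\det W_t=\det W_0$ for all $t$, so convergence to $I$ fails on the whole open set $\{\varphi(W_0)<\varphi,\ \det W_0=-1\}$. For any $\varphi>0$, this set is nonempty when $n$ is large.*

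*Proof.* See B.4.

## 4 Conclusions and Discussions

The $\ell^4$ objective has $\exp(\Theta(n^2))$ critical points, and no uniformly small Morse perturbation reduces the order of this count. The sparsity level decides whether the expected MSP iteration can stop at a spurious point whose atoms are all nearly correct. Theorem 11 concerns worst-case starts, so it is consistent with the success from random starts that Zhai et al. observe near $\theta=0.6$.

Our constants are small, and the sample size $n^{14}$ has not been optimized. The count of fixed points needs $\theta>0$. Whether $\Phi_0$ has $\exp(\Omega(n^2))$ well-separated fixed points remains open, as does the number of connected components of the critical set of $g$.

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 3

We add a penalty that favors a given sign pattern, and show that the penalty is locally constant at the minimizer. All implied constants are absolute, and $k$ is large.

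**The penalty.** Fix a smooth $\chi:\mathbb R\to[-1,1]$ such that

- $\chi=1$ on $(-\infty,-\frac14]$ and $\chi=0$ on $[\frac14,\infty)$;
- $\chi\le0$ on $[0,\infty)$ and $\chi(0)=-1$.

Choose $\lambda\in(0,1)$ with $\lambda|\chi''(y)|\le\frac1{10}$ and $\lambda|y\chi'(y)|\le\frac1{10}$ for all $y$. For $\xi\in\{\pm1\}^{m\times N}$, let $U$ be a global minimizer on $\mathsf O(N)$ of
$$F_\xi(U)=F(U)+\frac{\lambda}{N^2}\sum_{i\le m}\sum_{j}\chi\big(\xi_{ij}\sqrt N\,u_{ij}\big).$$
Let $G$ be the Euclidean gradient of $F_\xi$ at $U$. By the first-order condition, $S=GU^*$ is symmetric. We have $u_{ij}G_{ij}=4\omega_iu_{ij}^4$ in light rows and $u_{ij}G_{ij}\ge4u_{ij}^4-\frac1{10N^2}$ in heavy rows.

For skew-symmetric $\Omega$ and $Z=\Omega U$ with rows $z_i$, the second-order condition along $e^{t\Omega}U$ gives
$$\operatorname{tr}(SZZ^*)\le12\sum_{i,j}\omega_iu_{ij}^2z_{ij}^2+\frac1{10N}\sum_{i\le m}\|z_i\|^2.\tag{2}$$

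**Step 1: every row is spread out.** Take any row $i$, a light row $l\ne i$, and $\Omega=e_ie_l^*-e_le_i^*$. The left side of (2) is $S_{ii}+S_{ll}$, and $S_{ll}\ge0$. Therefore
$$4\omega_i\|u_i\|_4^4\le12(\omega_i+\omega_l)\langle u_i^{\circ2},u_l^{\circ2}\rangle+\frac{\mathbf 1_{i\le m}}{5N}.$$
Since $\omega_l\le\omega_i$, this gives $\|u_i\|_4^4\le6\langle u_i^{\circ2},u_l^{\circ2}\rangle+\frac1{20N}$. The inner products sum to $1$ over all $l$. Averaging over the at least $h-1\ge0.9N$ admissible $l$ yields
$$\|u_i\|_4^4\le7/N\qquad\text{for all }i.\tag{3}$$

**Step 2: heavy entries avoid zero.** Fix $i\le m$ and a column $j$. Put $u=u_{ij}$, $x=Ue_j$ and $\beta=\sum_{l\le m}u_{lj}^2$. Take $\Omega=e_ix^*-xe_i^*$. Then
$$z_{lq}=\delta_{li}\delta_{qj}-u_{lj}u_{iq},\qquad ZZ^*=e_ie_i^*+xx^*-u(e_ix^*+xe_i^*),\qquad\|Z\|_F^2\le2.$$
As $S$ is symmetric and $Sx=Ge_j$, the left side of (2) equals
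$$\sum_{q\ne j}u_{iq}G_{iq}+\sum_{l\ne i}u_{lj}G_{lj}\ \ge\ \frac4N+\frac{4\beta^2}m-8u^4-\frac1{5N}.$$
Here we used $\|u_i\|_4^4\ge1/N$ and $\sum_{l\le m}u_{lj}^4\ge\beta^2/m$. By (3) and Cauchy–Schwarz, the right side of (2) is at most
$$12u^2+12\sum_l\omega_lu_{lj}^2\langle u_l^{\circ2},u_i^{\circ2}\rangle+\frac1{5N}\le12u^2+\frac{84}N\Big(\beta+\frac1K\Big)+\frac1{5N}.$$
Since $4\beta^2N/m-84\beta\ge-441m/N$, we obtain
$$20Nu^2\ge N(12u^2+8u^4)\ge3.6-\frac{84}K-\frac{441m}N\ge2.$$
Thus $|u|>1/(4\sqrt N)$.

Let $\sigma$ be the sign pattern of the heavy rows of $U$, and let $d_H$ denote Hamming distance. We have shown that
$$F_\xi(U)=F(U)+\lambda N^{-2}d_H(\sigma,\xi).\tag{4}$$
At any $U'\in\mathcal O_\sigma$, each term $\chi(\xi_{ij}\sqrt Nu'_{ij})$ is at most its value at $U$, and it is smaller by at least $1$ if $u'_{ij}=0$. Since $F_\xi(U')\ge F_\xi(U)$, it follows that $U$ minimizes $F$ on $\mathcal O_\sigma$ and has properties 1 and 3.

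**Step 3: a comparison matrix.** We show that for at least half of all $\xi$,
$$\min F_\xi\le\big(1+O(k^{-2})\big)\Big(\frac mN+\frac1K\Big).\tag{5}$$

Let $\xi$ be uniformly random, and let $v_1,\dots,v_m$ be the rows of $\xi/\sqrt N$. We build orthonormal vectors $b_1,\dots,b_m$. Let $\Pi$ project onto the span of $b_1,\dots,b_{i-1}$, and let $w=\Pi v_i$. If $\|w\|^2\le\frac12$, set $b_i=(v_i-w)/\sqrt{1-\|w\|^2}$. In this case
$$\|b_i-v_i\|_4\le\|w\|^2N^{-1/4}+\sqrt2\,\|w\|_4 .$$
Otherwise choose a unit vector $b_i\in\ker\Pi$ by a fixed rule, so that $\|b_i-v_i\|_4\le2$.

The projection $\Pi$ is independent of $v_i$ and has rank at most $m$. Hence
$$\mathbb E[\|w\|^2\mid\Pi]\le\frac mN,\qquad\operatorname{Var}[\|w\|^2\mid\Pi]\le\frac{2m}{N^2},\qquad\mathbb E[\|w\|_4^4\mid\Pi]\le\frac3{N^2}\sum_j\Pi_{jj}^2\le\frac{3m}{N^2}.$$
By Chebyshev's inequality the second case has probability $O(m/N^2)$. So $\mathbb E\|b_i-v_i\|_4^4=O(\varepsilon/N)$.

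Let $B$ have rows $b_i$. By Markov's inequality, $\|B-\xi/\sqrt N\|_4^4=O(\varepsilon m/N)$ for at least half of all $\xi$. For these $\xi$, the triangle inequality gives $\|B\|_4^4\le(1+O(\varepsilon^{1/4}))m/N$. Also, only $O(\varepsilon mN)$ entries have $\xi_{ij}\sqrt Nb_{ij}<\frac14$, so the penalty is at most $O(\varepsilon m/N)$.

It remains to choose the light rows. Some product $Q$ of at most $m$ Householder reflections has $B$ as its first $m$ rows. Its last $h$ rows form a matrix $[\,0\ \ I_h\,]+E$. Since $\operatorname{rank}(Q-I)\le m$ and $\|Q-I\|\le2$, we have $\|E\|_F^2\le4m$ and $\|Ee_j\|\le2$.

Let $H\in\mathsf O(h)$ be a normalized Hadamard matrix, and let $D$ be a random diagonal sign matrix. Then
$$\mathbb E\|HDE\|_4^4\le\frac3h\sum_j\|Ee_j\|^4\le\frac{48m}h=O(\varepsilon).$$
The rows of $[\,0\ \ HD\,]+HDE$ complete $B$ to an orthogonal matrix, and $\|HD\|_4=1$. For some $D$, the fourth powers of their entries therefore sum to at most $1+O(\varepsilon^{1/4})$. Since $\varepsilon^{1/4}=k^{-2}$, this proves (5).

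**Step 4: counting.** Let $\xi$ satisfy (5). Since $m/N\le2/(kK)$, (4) and (5) give the bound in property 2.

Every unit row has $\|u_i\|_4^4\ge1/N$, so $F\ge m/N+(1-2\varepsilon)/K$. As $1/K\le km/N$, (4) and (5) also give
$$\lambda N^{-2}d_H(\sigma,\xi)\le O(k^{-2})\Big(\frac mN+\frac1K\Big)\le O(k^{-1})\frac mN.$$
Thus $d_H(\sigma,\xi)\le mN/4$ for large $k$. The Hamming balls of this radius around the resulting patterns $\sigma$ cover half of the cube. By Hoeffding's inequality, each ball covers at most a fraction $e^{-mN/8}$. So there are at least $\frac12e^{mN/8}$ such patterns. ∎

### A.2 Proof of Lemma 4

Index the coordinates by pairs $(b,i)$ with $i\le N_b$, together with $r$ extra indices. Define $\mathcal H\in\mathsf O(n)$ as follows. For each $l\le h$, it acts on the $K$ coordinates $(b,m_b+l)$ by the Sylvester matrix $K^{-1/2}((-1)^{a\cdot b})_{a,b}$. It fixes all other coordinates.

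For $\gamma=(\gamma',\gamma'')\in\mathbb F_2^t\times\mathbb F_2^r$, let $R_\gamma$ be diagonal, with entry $(-1)^{\gamma'\cdot b}$ at $(b,i)$ and $(-1)^{\gamma''_j}$ at the $j$th extra index. Then $L_\gamma=\mathcal HR_\gamma\mathcal H^*$ is a signed permutation, because on each mixed group of $K$ coordinates it is the translation by $\gamma'$. So $W\mapsto L_\gamma WR_\gamma$ is an isometric action that preserves $g$.

A matrix $W$ is fixed exactly when $\mathcal H^*W$ commutes with every $R_\gamma$. The blocks and the extra indices carry distinct characters, so this means
$$W=\mathcal H\cdot\operatorname{diag}\big((U_b)_b,\pm1,\dots,\pm1\big),\qquad U_b\in\mathsf O(N_b).$$
Multiplication by $\mathcal H$ leaves the heavy entries alone, and replaces each light entry $u$ by $K$ entries $\pm u/\sqrt K$. This gives the formula for $g$. Finally, $\sum_bF_b(U_b)$ is the value of $g$ on an orthogonal block of $W$, so it is at least $1$. ∎

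### A.3 Proof of Lemma 5

Let $\mathcal R=H^*(B\Gamma)$, a polynomial ring, and let $\mathbb K$ be its fraction field. Put $V_j=H^*_\Gamma(\mathcal X_j,\mathcal A_j)\otimes_{\mathcal R}\mathbb K$. By localization (C.4), the left side of the inequality equals the $\mathbb K$-rank of $V_{d+1}\to V_0$. Write $r_q$ for the $q$th summand on the right.

The Borel construction has a natural spectral sequence of $\mathcal R$-modules
$$E_2^{s,q}=H^s\big(\Gamma;H^q(\mathcal X_j,\mathcal A_j)\big)\Longrightarrow H_\Gamma^{s+q}(\mathcal X_j,\mathcal A_j),$$
whose rows vanish outside $0\le q\le d$. Indexing its filtration by $q$ gives a natural filtration
$$0=V_j^{-1}\subset V_j^0\subset\dots\subset V_j^d=V_j,$$
in which $V_j^q/V_j^{q-1}$ is a natural subquotient of $E_2^{*,q}\otimes_{\mathcal R}\mathbb K$.

The restriction from index $q+1$ to index $q$ acts on $E_2^{*,q}$ through $H^*(\Gamma;\mathcal M)$, where $\mathcal M$ is the image of the restriction on $H^q$. Since $\Gamma$ is a 2-group, $\mathcal M$ has a composition series with $r_q$ trivial factors. By the long exact sequences, $H^*(\Gamma;\mathcal M)$ has rank at most $r_q$ over $\mathcal R$. Hence
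$$\operatorname{rank}\big[V_{q+1}^q/V_{q+1}^{q-1}\to V_q^q/V_q^{q-1}\big]\le r_q.$$

Set $T_{d+1}=V_{d+1}$. For $q=d,\dots,0$, let $T_q$ consist of the elements of $T_{q+1}$ whose image in $V_q$ lies in $V_q^{q-1}$. The image of $T_{q+1}$ in $V_{q+1}$ lies in $V_{q+1}^q$, so $T_q$ has codimension at most $r_q$ in $T_{q+1}$. The space $T_0$ maps to zero in $V_0$. So $V_{d+1}\to V_0$ has rank at most $\sum_qr_q$. ∎

### A.4 Proof of Theorem 6

**Construction.** Fix a power of two $k\ge k_0$ with $C/k\le\zeta/4$, and let $0\le r\le(1-\zeta)n$. Write $n-r$ as a sum of $K$ integers $N_b$ that differ by at most one.

Tensor products give Hadamard matrices of all orders $2^i12^j$. The ratio of consecutive such orders tends to $1$, because $\log12/\log2$ is irrational. So for large $n$ we can choose a Hadamard order $h$ such that every $m_b=N_b-h$ satisfies $\varepsilon\le m_b/N_b\le2\varepsilon$. Write $m=m_0$ and $N=N_0$. Both are at least $c_\zeta n$ for some $c_\zeta>0$.

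Apply Lemma 3 to block $0$. For each resulting $\sigma$, let $W_\sigma$ be the $\Gamma$-fixed matrix of Lemma 4 with block $0$ equal to $U_\sigma$. For the other blocks take fixed global minimizers of $F_b$, and take the extra signs to be $+1$. Property 2, applied to every block, gives
$$r+1\le g(W_\sigma)\le r+1+\zeta/4 .$$

**(a)** Take $r=0$. Each $W_\sigma$ is a local minimizer of $g$ on the fixed set. The Riemannian gradient of $g$ there is $\Gamma$-invariant, hence tangent to the fixed set, hence zero. This is the principle of symmetric criticality (Palais, 1979).

A Hamming ball of radius $mN/100$ has at most $e^{0.06mN}$ points. We can therefore greedily select $\frac12e^{mN/16}$ of our patterns with pairwise Hamming distances at least $mN/100$. By property 1, these satisfy $\|W_\sigma-W_{\sigma'}\|_F^2\ge m/400$.

**(b)** Put $\Delta=\lambda/n^2$, $\eta=\lambda/n^4$ and $d=n(n-1)/2$. By the pigeonhole principle, there is $v\in[r+1,r+1+\zeta/4]$ such that
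$$R\ge\tfrac12e^{mN/8}/\lceil1/\Delta\rceil$$
of the patterns have $g(W_\sigma)\in[v,v+\Delta/4]$.

Since $(d+1)\eta\le\Delta/2$, we can place numbers $a_q=a_0+q\eta$, for $0\le q\le d+1$, in $[v+\Delta/4,v+\Delta)$. By Sard's theorem we may assume that all $a_q$ and $a_q-\zeta/3$ are regular values of $g$. Let
$$\mathcal X_q=\{g\le a_q\},\qquad\mathcal A_q=\{g\le a_q-\zeta/3\}.$$
For large $n$ we have $a_{d+1}-\zeta/3<r+1$, so $\mathcal A_{d+1}$ contains no $\Gamma$-fixed point.

For each of the $R$ patterns, consider the points of $\mathcal X_{d+1}^\Gamma$ whose block $0$ lies in $\mathcal O_\sigma$. By property 3 and $a_{d+1}<g(W_\sigma)+\Delta$, this block never has a zero heavy entry. So these $R$ sets are disjoint, and each is open and closed in $\mathcal X_{d+1}^\Gamma$. Each contains its point $W_\sigma\in\mathcal X_0^\Gamma$. Hence $H^0(\mathcal X_{d+1}^\Gamma)\to H^0(\mathcal X_0^\Gamma)$ has rank at least $R$. By Lemma 5, for some $q$,
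$$\operatorname{rank}\big[H^q(\mathcal X_{q+1},\mathcal A_{q+1})\to H^q(\mathcal X_q,\mathcal A_q)\big]\ge\frac R{d+1}.\tag{6}$$

Choose $u\in(a_q+\eta/3,\,a_{q+1}-\eta/3)$ such that $u$ and $u-\zeta/3$ are regular values of $f$. Since $|f-g|\le\eta/3$,
$$(\mathcal X_q,\mathcal A_q)\subset\big(\{f\le u\},\{f\le u-\zeta/3\}\big)\subset(\mathcal X_{q+1},\mathcal A_{q+1}).$$
The map in (6) factors through $H^q$ of the middle pair. By the Morse inequalities, $f$ has at least $R/(d+1)\ge e^{cn^2}$ critical points with $u-\zeta/3<f<u$. All of them satisfy $|g-(r+1)|\le\zeta$. ∎

### A.5 Proof of Theorem 7

Let $x_1,\dots,x_p$ be the columns of $X$, and let $w_i$ be the rows of $W=AD_o$. Define
$$\hat T=\frac1p\sum_sx_s^{\otimes4},\qquad T=\mathbb E\hat T,\qquad\iota(W)=\sum_iw_i^{\otimes4}.$$
Then $\|AY\|_4^4=p\langle\hat T,\iota(W)\rangle$ and $\|\iota(W)\|_F=\sqrt n$.

**(a)** The map $\iota$ is an immersion. Indeed, for $i\ne j$, its derivative along $\Omega W$ has inner product $\Omega_{ij}$ with $w_i^{\otimes3}\otimes w_j$. By C.6, the objective is Morse unless $\hat T$ lies in a null set of symmetric tensors.

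By polarization, the symmetric 4-tensors have a basis $\{y_l^{\otimes4}\}$ with at most $n^4$ elements, in which each $y_l$ has at most four nonzero entries. Split the samples into $n^4$ groups of size at least $\lfloor p/n^4\rfloor$. Except with probability $n^4(1-\theta^4)^{\lfloor p/n^4\rfloor}\le\frac1{2n}$, for every $l$ the $l$th group has a sample whose support contains that of $y_l$.

Condition on such supports. Then $\hat T$ is a polynomial in the Gaussian entries. Its differential is surjective where the selected samples equal the $y_l$, as one sees by rescaling them. The differential is therefore surjective almost everywhere, and $\hat T$ has a density. So the objective is almost surely Morse.

Its finitely many critical points are defined by equations of degree at most $4$ in $n^2$ variables. The upper bound follows from C.5.

**(b)** We have $\mathbb E\|\hat T-T\|_F^2\le\mathbb E\|x_1\|^8/p\le105n^4/p$. So for $p\ge Cn^{14}$, except with probability $\frac1{2n}$,
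$$\|\hat T-T\|_F\le\lambda\theta(1-\theta)n^{-9/2}.\tag{7}$$
The function
$$f(W)=\frac{\langle\hat T,\iota(W)\rangle-3\theta^2n}{3\theta(1-\theta)}$$
has expectation $g(W)$ (Zhai et al., 2020, Lemma 3). By (7), $\sup|f-g|\le\lambda/(3n^4)$, and Theorem 6(b) applies.

**(c)** Apply Theorem 6(b) with $r=0$ and $\zeta=\theta^4/32$, and let $W$ be one of the resulting critical points. Each row contributes at least $1/n$ to $g$, so $\max w_{ij}^4\le\zeta+1/n\le\theta^4/16$. By C.1, $\|W^{\circ3}\|\le\theta/2$.

The matrix $\hat M=(WX)^{\circ3}X^*/(3p\theta)$ has rows $\hat T(w_i^{\otimes3},\cdot)/(3\theta)$. With $T$ in place of $\hat T$, it becomes $\theta W+(1-\theta)W^{\circ3}$ (Zhai et al., 2020, Proposition 10). The tensors $w_i^{\otimes3}$ are orthonormal, so these two matrices differ by at most $\|\hat T-T\|_F/(3\theta)<\theta/2$ in Frobenius norm.

Hence $\|\hat MW^*-\theta I\|<\theta$. The matrix $\hat MW^*$ is symmetric by criticality, so it is positive definite, and $W$ is a fixed point. ∎

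## Appendix B. Proofs of Section 3

We will use the reflection $R_n=I-\frac2nJ_n$ for $n\ge3$. It commutes with $R_n^{\circ3}$, so it is critical. With $c_n=1-2/n$, the eigenvalues of $R_n^{\circ3}R_n^*$ are
$$-c_n^3+\frac{8(n-1)}{n^3}\ \text{ on the all-ones vector},\qquad c_n^3+\frac8{n^3}\ \text{ on its complement}.\tag{8}$$
We will also use a consequence of C.1. If $\varphi(W)\le\varphi\le\pi/2$, then
$$\text{the off-diagonal part of }W^{\circ3}\text{ has operator norm at most }\sin^3\varphi.\tag{9}$$

### B.1 Proof of Proposition 8

**(a)** Split $W=W_s+W_a$ and $M=W^{\circ3}=M_s+M_a$ into symmetric and skew parts. Subtracting the two critical equations $MW^*-WM^*=0$ and $M^*W-W^*M=0$ gives
$$M_sW_a+W_aM_s=M_aW_s+W_sM_a .$$
Take the inner product with $W_a$ and use $\|W_s\|\le1$. This yields
$$\lambda_{\min}(M_s)\|W_a\|_F^2\le\|M_a\|_F\|W_a\|_F .$$
By (9), $\lambda_{\min}(M_s)\ge0.9^3-0.19^{3/2}>0.64$. The off-diagonal entries have $w_{ij}^2\le0.19$, so $|w_{ij}^3-w_{ji}^3|\le0.57|w_{ij}-w_{ji}|$ and $\|M_a\|_F\le0.57\|W_a\|_F$. Hence $W_a=0$.

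A symmetric orthogonal $W\neq I$ has trace at most $n-2$, so some $w_{ii}\le1-2/n$. The reflection $R_n$ attains this bound.

**(b)** Fix an integer $\nu\ge2$ with $\arccos(1-1/\nu)\le\varphi$, and let $N=\lfloor n/(2\nu)\rfloor$. For $U\in\mathsf O(N)$, define
$$W_U=I-\frac1\nu\begin{pmatrix}I&U\\U^*&I\end{pmatrix}\otimes J_\nu .$$
This is $I$ minus twice an orthogonal projection, and its diagonal entries equal $1-1/\nu$. Moreover,
$$W_U^{\circ3}=\Big(\big(1-\tfrac1\nu\big)^3+\tfrac1{\nu^3}\Big)I-\frac1{\nu^3}\begin{pmatrix}I&U^{\circ3}\\(U^{\circ3})^*&I\end{pmatrix}\otimes J_\nu .$$
These two matrices commute exactly when $U^{\circ3}U^*$ and $U^*U^{\circ3}$ are symmetric. So $W_U$ is critical whenever $U$ is.

Also $\|W_U-W_{U'}\|_F^2=2\|U-U'\|_F^2$. Apply Theorem 6(a) in dimension $N$, and pad each $W_U$ with an identity block to reach size $n$. ∎

### B.2 Proof of Proposition 9

Let $\tau\ge1$, and let $W\in\mathsf O(n)$ be arbitrary. Its entries $\pm1$ split off as $1\times1$ blocks. By C.1, after reordering the rows we have $W^{\circ3}W^*=I\oplus B$ with $\|B\|<1$. Therefore
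$$\tau I+W^{\circ3}W^*\ \text{ is accretive for every }W\in\mathsf O(n).\tag{10}$$
At a critical point this matrix is also symmetric, so $W$ is fixed.

If $\tau<1$, then (8) shows that $\tau I+R_n^{\circ3}R_n^*$ has a negative eigenvalue for large $n$. For $\tau=0$ and $n=6$, this eigenvalue is $-1/9$. Negating one row moves the example into $\mathsf{SO}(n)$. ∎

### B.3 Proof of Lemma 10

The matrix $U^*M$ is symmetric positive semidefinite. Let $\gamma=\arccos u_{11}$. The case $\gamma=0$ is trivial, and $\gamma=\pi$ would give $(U^*M)_{11}=-m_{11}<0$. So assume $0<\gamma<\pi$, and write
$$Ue_1=\cos\gamma\,e_1+\sin\gamma\,x,\qquad U^*e_1=\cos\gamma\,e_1-\sin\gamma\,y,$$
with unit vectors $x,y\perp e_1$. Then $Uy=-\sin\gamma\,e_1+\cos\gamma\,x$. It follows that
$$\begin{pmatrix}a&-b\\c&d\end{pmatrix}:=[e_1\ x]^*M\,[e_1\ y]=\begin{pmatrix}\cos\gamma&-\sin\gamma\\\sin\gamma&\cos\gamma\end{pmatrix}P,$$
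where $P=[e_1\ y]^*U^*M\,[e_1\ y]\succeq0$.

Here $a=m_{11}>0$, $|b|\le a\tan\alpha$ and $|c|\le a\tan\beta$. The factorization gives
$$ad+bc\ge0,\qquad a+d=\cos\gamma\operatorname{tr}P,\qquad b+c=\sin\gamma\operatorname{tr}P>0.$$
Consequently
$$\cot\gamma=\frac{a+d}{b+c}\ge\frac{a-bc/a}{b+c}=\cot\Big(\arctan\frac ba+\arctan\frac ca\Big).$$
The last angle lies in $(0,\pi)$ and is at most $\alpha+\beta$. Since $\cot$ is decreasing on $(0,\pi)$, the claim follows. ∎

### B.4 Proof of Theorem 11

**(a)** Let $c=w_{ii}>0$ and $s=\sqrt{1-c^2}$. The $i$th diagonal entry of $\tau W+W^{\circ3}$ is $\tau c+c^3$. The rest of row $i$, and the rest of column $i$, each have norm at most $\tau s+s^3$. Lemma 10 gives
$$\tan\frac{\varphi_i(\Phi_\theta(W))}2\le\frac{s(\tau+s^2)}{c(\tau+c^2)}=\kappa(c)\tan\frac{\varphi_i(W)}2.\tag{11}$$
Since $\kappa$ is decreasing, this bound can be iterated. For $\tau=0$ the middle term is $\tan^3\varphi_i(W)$. The condition $\kappa(c)<1$ is equivalent to $\tau<2c^3+c^2-c-1$, and the right side is positive for $c\ge0.83$.

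**(b) Upper bound.** Take the largest $n$ with $c_n^3\le\tau$. By (8), $R_n$ is a fixed point. As $\tau\uparrow1$, we have $2/n=(1+o(1))(1-\tau)/3$. So
$$\rho(\theta)^2\le\arccos^2c_n=\big(\tfrac23+o(1)\big)(1-\tau).$$

**Lower bound.** Suppose that $\varphi(W_0)\le\varphi\le0.05$ and $\cos^3\varphi-\sin^3\varphi>\tau$. By (9), $\tau W_0+W_0^{\circ3}$ is accretive. So $W_1$ is accretive by C.2. The middle term of (11) is at most $\tan\varphi$, so $\varphi(W_1)\le2\varphi\le0.1$.

Now let $W\in\mathsf O(n)$ be accretive, with $\delta(W):=\max_i\|e_i^*(W-I)\|\le0.1$. Write $\delta=\delta(W)$. Then $w_{ii}\ge1-\delta^2/2$, and (9) gives
$$\|W^{\circ3}-I\|\le\tfrac32\delta^2+\delta^3\le2\delta^2.$$
The symmetric part of $I+\tau W$ is at least $I$. Thus $\tau W+W^{\circ3}$ is accretive, and so is $\Phi_\theta(W)$. Put $V=\mathcal P[I+\tau W]$. By C.3, $\|\Phi_\theta(W)-V\|\le4\delta^2$.

The matrix $V$ has the same eigenvectors as $W$. An eigenvalue $e^{\mathrm i\psi}$ of $W$, with $|\psi|<\pi/2$, becomes $e^{\mathrm i\psi'}$, where $|\psi'|=|\arg(1+\tau e^{\mathrm i\psi})|\le|\psi|/2$. Therefore
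$$|e^{\mathrm i\psi'}-1|\le\frac{|e^{\mathrm i\psi}-1|}{2\cos(\psi/4)}\le0.55\,|e^{\mathrm i\psi}-1|.$$
So $(V-I)(V-I)^*\preceq0.55^2(W-I)(W-I)^*$, and
$$\delta(\Phi_\theta(W))\le0.55\delta+4\delta^2\le0.95\delta.$$
By induction, $W_t\to I$.

As $\tau\uparrow1$, our conditions on $\varphi$ allow $\varphi^2=(\frac23-o(1))(1-\tau)$, which matches the upper bound. Finally, $1-\tau=(1-2\theta)/(1-\theta)=(2+o(1))(1-2\theta)$.

**(c)** The first claim follows from Propositions 8(b) and 9. We also have $\Phi_\theta(W)=\mathcal P[\tau I+W^{\circ3}W^*]\,W$. By (10) and C.2, the first factor is accretive, so it has determinant $1$. The stated open set contains $R_n$ for large $n$. ∎

## Appendix C. Related Lemmas and Inequalities

**C.1 Schur's test.** If all absolute row and column sums of $M$ are at most $a$, then $\|M\|\le a$. In particular, $\|W^{\circ3}\|\le\max|w_{ij}|$ for $W\in\mathsf O(n)$.

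**C.2 Accretive polar factors.** The polar factor $U$ of an accretive matrix $M=UP$ is accretive. Indeed, $P\succ0$, and if $Uv=zv$ for a complex vector $v\ne0$, then $\bar v^{\mathsf T}Mv=z\,\bar v^{\mathsf T}Pv$. So $\operatorname{Re}z>0$, which suffices because $U$ is normal.

**C.3 Perturbation of the polar factor** (Li, 1995, Theorem 1). For nonsingular square matrices,
$$\|\mathcal P[M]-\mathcal P[M']\|\le\frac{2\|M-M'\|}{\sigma_{\min}(M)+\sigma_{\min}(M')}.$$

**C.4 Localization** (see Allday and Puppe, 1993, Chapter 3). Let $\Gamma$ be an elementary abelian 2-group, and let $(\mathcal X,\mathcal A)$ be a finite $\Gamma$-CW pair, such as a pair in Lemma 5. The restriction
$$H_\Gamma^*(\mathcal X,\mathcal A)\to H^*(B\Gamma)\otimes H^*(\mathcal X^\Gamma,\mathcal A^\Gamma)$$
becomes an isomorphism after inverting the nonzero elements of $H^*(B\Gamma)$.

**C.5 Real algebraic sets** (Milnor, 1964). A subset of $\mathbb R^m$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{m-1}$ connected components.

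**C.6 Generic height functions.** If $\iota$ is a smooth immersion of a manifold into a Euclidean space, then $\langle T,\iota(\cdot)\rangle$ is Morse for almost every $T$. This is Sard's theorem applied to the map $(x,T)\mapsto T$ on the normal bundle.

## References

- C. Allday and V. Puppe. *Cohomological Methods in Transformation Groups.* Cambridge University Press, 1993.
- S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43, 1990.
- A. Auffinger, G. Ben Arous, and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 66, 2013.
- T. Banica and I. Nechita. Almost Hadamard matrices: the case of arbitrary exponents. *Discrete Appl. Math.*, 161, 2013.
- N. Boumal. Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* (blog), 2024.
- D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37, 2007.
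- D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
- R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.*, 16, 1995.
- Q. Lu and L. Lian. Decentralized complete dictionary learning via $\ell^4$-norm maximization. arXiv:2211.03628, 2022.
- J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15, 1964.
- R. Palais. The principle of symmetric criticality. *Comm. Math. Phys.*, 69, 1979.
- E. Shelukhin. On the Hofer–Zehnder conjecture. *Ann. of Math.*, 195, 2022.
- Y. Shen, Y. Xue, J. Zhang, K. B. Letaief, and V. Lau. Complete dictionary learning via $\ell_p$-norm maximization. arXiv:2002.10043, 2020.
- Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *J. Mach. Learn. Res.*, 21(165), 2020.
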